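# The Price of Scale-Free Regret for Experts with Confidence, Sleeping Experts and Time Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when the losses are signed and unbounded and each expert is judged only on its own steps. The known regret bounds for this setting contain the largest loss range of the whole run. One large loss therefore spoils the guarantee even for experts that were asleep when it occurred. We determine the price of removing this term, that is, the least factor $c$ such that the regret to every expert is at most $c$ times the Euclidean norm of the loss ranges weighted by its confidence. For $N$ experts and $T$ steps the price is of order (1) $\min\{\sqrt T,(T\ln N)^{1/4}\}$ for arbitrary confidence levels; (2) $\sqrt N$ for sleeping experts, when $T\ge N^2$; (3) $T^{1/4}$ for regret on all time intervals, when $\ln N\le T^{1/4}$. In particular, no strongly adaptive algorithm can be scale-free on every interval. As a by-product, we remove the $\ln\ln T$ term from the regret of sleeping experts with bounded losses. The upper bounds hold for every data sequence.

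## 1 Introduction

This paper concerns the loss allocation game of Freund and Schapire (1997), the decision-theoretic form of prediction with expert advice. At step $t$ the learner chooses a probability vector $\mathbf w^*_t$ on $N\ge2$ experts, observes their losses $\mathbf l_t\in\mathbb R^N$, and loses $h_t=(\mathbf w^*_t\cdot\mathbf l_t)$. No bound on the losses is given. We write $s_t=\max_i l_{i,t}-\min_i l_{i,t}$ for the loss range and $S_T=\max_{t\le T}s_t$.

An expert is often meant only for certain conditions. Freund et al. (1997) allowed experts to sleep. Blum and Mansour (2007) let expert $i$ announce a confidence level $p_{i,t}\in[0,1]$ before each step, so that sleeping experts are the case $p_{i,t}\in\{0,1\}$. The learner is then evaluated by the confidence regret
$$
R_{i,T}=\sum_{t=1}^T p_{i,t}(h_t-l_{i,t}).
$$
Put $Q_{i,T}=\sum_{t\le T}p_{i,t}^2s_t^2$. For losses in $[0,1]$, the results of Gaillard et al. (2014) give $R_{i,T}=O(\sqrt{Q_{i,T}\ln N}+\ln N)$ up to $\ln\ln T$ factors. See also Luo and Schapire (2015) and Koolen and van Erven (2015).

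V'yugin and Trunov (2018) treated confidence levels together with unbounded losses. They replace the loss of an expert by a virtual loss, a mixture of its own loss and the learner's. They pass the virtual losses to a shifting version of AdaHedge (de Rooij et al. 2014), whose learning rate follows the observed scale. Their bounds contain $S_T$. The same reduction, applied to the algorithm of Mhammedi et al. (2019), gives $\sqrt{Q_{i,T}}+S_T$ up to logarithmic factors.

The term $S_T$ may come from a step at which expert $i$ was asleep, and it can exceed $\sqrt{Q_{i,T}}$ by any factor. In that case the bound says nothing about this expert. These results leave open whether $S_T$ can be removed, that is, how small $c$ can be in the *local bound*
$$
R_{i,T}\le c\,\sqrt{Q_{i,T}}\qquad\text{for all } i \text{ and all data.}\tag{1}
$$
Both sides of (1) scale in the same way when all the losses, or the confidences of one expert, are multiplied by a constant. If all confidences equal one, AdaHedge gives $c=O(\ln N)$. For general confidences, we know of no published bound better than $c=\sqrt T$, which every algorithm satisfies. For sleeping experts one can run a separate algorithm for each set of active experts, as in Blum and Lykouris (2020), but then $c$ is exponential in $N$.

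The same question arises for the adaptive regret $R_{i,I}=\sum_{t\in I}(h_t-l_{i,t})$ on time intervals $I$ (Hazan and Seshadhri 2009; Daniely et al. 2015). For losses with a known bound, Cutkosky (2020) obtains $\sqrt{1+\sum_{t\in I}s_t^2}$ up to logarithms in the setting of convex optimization, where $s_t$ is the gradient norm. Aggarwal (2026) gives parameter-free interval bounds under heavy-tailed stochastic noise, expressed through the length of the interval. We ask for a bound that holds on every sequence and involves only the ranges inside $I$.

Our first contribution is the exact order of the best $c$ in (1), namely $\min\{\sqrt T,(T\ln N)^{1/4}\}$. The algorithm turns the virtual losses of V'yugin and Trunov into a control: the learner itself lowers some confidences to zero. An admission rule chooses these experts so that only $O(\sqrt{T\ln N})$ steps are lost to unexpected jumps of the scale.

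Our second contribution concerns sleeping experts and intervals. For sleeping experts the price does not grow with $T$ and is of order $\sqrt N$. For intervals it is of order $T^{1/4}$, already for two experts. Thus smooth confidence levels are strictly harder than sleeping experts.

Section 2 gives the algorithm for arbitrary confidences. Section 3 treats sleeping experts and intervals. Section 4 states the lower bounds and the resulting prices. The proofs are in Appendices A–C.

| Notation | Meaning |
|---|---|
| $p_{i,t}$ | confidence level; expert $i$ is *active* if $p_{i,t}>0$ |
| $h_t$, $s_t$ | learner's loss and loss range at step $t$ |
| $z_{i,t}=p_{i,t}s_t$ | range weighted by confidence |
| $Q_{i,t}=\sum_{\tau\le t}z_{i,\tau}^2$ | local sum of squares, $Q_{i,0}=0$ |
| $Z_{i,t}=\max_{\tau\le t}z_{i,\tau}$ | local maximum range, $Z_{i,0}=0$ |
| $Q_I=\sum_{t\in I}s_t^2$, $S_I=\max_{t\in I}s_t$ | the same quantities for an interval $I$ |
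| $R_{i,T}$, $R_{i,I}$ | confidence regret and interval regret |

**Table 1.** Notation.

## 2 Loss allocation with local bounds

We assume that some expert is active at each step. Our upper bounds use only two properties of $s_t$: it is revealed at the end of step $t$, and $|h_t-l_{i,t}|\le s_t$ for all active $i$. In particular, step $t$ changes $R_{i,T}$ by at most $z_{i,t}$.

Let $w_j>0$ be weights and $\beta_j\ge0$ be numbers, not all zero. Following V'yugin and Trunov (2018), define virtual losses $\hat l_j=\beta_jl_j+(1-\beta_j)h$ and require the learner's loss $h$ to be their weighted average. This fixed-point equation, which goes back to Chernov and Vovk (2009), gives
$$
h=\frac{\sum_j w_j\beta_jl_j}{\sum_j w_j\beta_j}.\tag{2}
$$
The numbers $\beta_j$ need not be the announced confidences. We call them *stakes* and let the learner choose them. Each stake will be either zero or a confidence multiplied by an individual learning rate. The weights are updated by the second-order rule
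$$
w_j\leftarrow w_j\,e^{x_j-x_j^2},\qquad x_j=\beta_j(h-l_j),\tag{3}
$$
of the kind used by Cesa-Bianchi et al. (2007), Gaillard et al. (2014) and Koolen and van Erven (2015).

The update (3) is safe if $\beta_js_t\le1/2$ for all $j$. But the stakes are chosen before $s_t$ is known, and the experts that have seen the smallest losses need the largest stakes. If one stake turns out to be too large, we discard the step for everybody and call it *void*. To make void steps rare, we hold back the experts with the largest stakes. A second set of weights, the *priorities* $u_i$, ensures that nobody is held back for too long.

---

**LocalHedge-1** (integer parameter $M\ge\log_2(8N)$)

Put $u_i=1$ for all $i$.

FOR $t=1,2,\dots$

- Receive the confidence levels $p_{i,t}$.
- **Scale Update.** Let $D_{i,t}$ be the least number $2^j$, $j\in\mathbb Z$, that is at least $\sqrt{Q_{i,t-1}}$. Put $D_{i,t}=0$ if $Q_{i,t-1}=0$. If $t=1$ or $D_{i,t}\ne D_{i,t-1}$, set $w_i=1$. For each active $i$ define the threshold $\theta_{i,t}=D_{i,t}/(p_{i,t}\sqrt M)$.
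- **Admission.** List the active experts in nondecreasing order of $\theta_{i,t}$. *Hold back* the longest initial part of the list whose priorities sum to at most $4N$. *Admit* the other active experts with stakes $\beta_i=1/(2\theta_{i,t})$. All other stakes are zero.
- Predict with $w^*_{i,t}\propto w_i\beta_i$. If nobody is admitted, use any distribution on the active experts.
- Receive the losses. An active expert is *overrun* if $s_t>\theta_{i,t}$. The step is *void* if some admitted expert is overrun.
- **Loss Update.** If the step is not void, apply (3).
- **Priority Update.** If $i$ is overrun, set $u_i\leftarrow(u_i+1)/2$. If $i$ is held back and $0<s_t\le\theta_{i,t}$, set $u_i\leftarrow2^{\gamma_t}u_i$, where $\gamma_t=\min\{1,\sqrt{M/t}\}$.

ENDFOR

---

An expert with $D_{i,t}=0$ still has $u_i=1$. Such experts come first in the list, so they are held back and all stakes are finite. One step takes $O(N\log N)$ operations.

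**Theorem 1.** *For every $T$, every sequence of confidences and real losses, and every $i$, LocalHedge-1 satisfies*
$$
R_{i,T}\le\Big(\frac{8\ln(NT)}{\sqrt M}+4\sqrt M\Big)\sqrt{Q_{i,T}}+\min\Big\{15\sqrt{KQ_{i,T}},\ 31KZ_{i,T}\Big\},\tag{4}
$$
*where $K=\sqrt{MT}$.*

The proof is given in Appendices A and B. Two choices of $M$ are of interest.

**Example 1.** Let $M=\lceil\log_2(8N)\rceil$, which does not require knowing $T$. If $T\ge M$, then $\sqrt M\le\sqrt K$ and $\ln(NT)/\sqrt M\le\sqrt M+\ln T=O(\sqrt K)$. If $T<M$, the trivial factor $\sqrt T$ is at most $\sqrt K$. In both cases (1) holds with $c=O((T\ln N)^{1/4})$.

**Example 2.** Let $M=\lceil\log_2(8NT)\rceil$. Since $Q_{i,T}\le TZ_{i,T}^2$, we get
$$
R_{i,T}\le43\sqrt{MT}\,\max_{t\le T}p_{i,t}s_t .
$$
So every expert gets the classical rate $\sqrt{T\ln N}$ in its own unknown scale, with $\ln N$ replaced by $\ln(NT)$.

## 3 Sleeping experts and time intervals

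### 3.1 Sleeping experts

Let $p_{i,t}\in\{0,1\}$. Now no expert needs to be held back. We compare each new range with the largest earlier ones, as Cutkosky (2019) does for gradients. Steps that are too large are withheld from the update, as in the outlier filter of van Erven et al. (2021).

The new difficulty is to remove $T$ from the bound. In LocalHedge-1 every change of scale adds fresh weight, and this causes the term $\ln(NT)$. We instead divide the steps into *levels* according to the active expert with the smallest sum of squares. Each level keeps its own weights and needs only $O(\log N)$ learning rates.

Each expert has an initial scale $\sigma_i\ge0$, fixed at the latest just before its first active step. For $k\in\mathbb Z$ put
$$
\mathcal D_k=\{2^jN^{k-1}:\ j=0,1,\dots,\lceil\log_2(4N^3)\rceil\}.
$$

---

**LocalHedge-2**

Put $w^k_{i,D}=1$ for all $k$, $i$ and $D\in\mathcal D_k$. A level is created when it is first used.

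FOR $t=1,2,\dots$

- Receive the set of active experts. Taking minima over this set, define
$$b_t=\min_i\max\{\sigma_i,Z_{i,t-1}\},\qquad g_t=\min_i(\sigma_i^2+Q_{i,t-1}).$$
- **Level Selection.** If $b_t>0$, let $k$ be the integer with $N^k\le\sqrt{g_t}<N^{k+1}$. For $D\in\mathcal D_k$, give the pair $(i,D)$ the stake $\beta_{i,D}=1/D$ if $i$ is active and $D\ge4b_t$, and the stake zero otherwise.
- Predict with $w^*_{i,t}\propto\sum_Dw^k_{i,D}\beta_{i,D}$. If $b_t=0$, use any distribution on the active experts.
- Receive the losses. The step is *void* if $s_t>2b_t$.
- **Loss Update.** If $b_t>0$ and the step is not void, apply (3) to the weights of level $k$. The loss of the pair $(i,D)$ is $l_{i,t}$.

ENDFOR

---

We have $b_t\le\sqrt{g_t}$. Hence the largest element of $\mathcal D_k$ exceeds $4b_t$, and the prediction is well defined.

**Theorem 2.** *For every $T$, every sequence of active sets and real losses, and every $i$, LocalHedge-2 satisfies*
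$$
R_{i,T}\le70\sqrt{Q_{i,T}\ln N}+204\max\{\sigma_i,Z_{i,T}\}\ln N+\sum_{t\le T,\ t\text{ void}}z_{i,t}.\tag{5}
$$

**Corollary 1.**

*(a) If all $\sigma_i=0$, the last sum in (5) is at most $2\min\{\sqrt{NQ_{i,T}},\,NZ_{i,T}\}$. Hence (1) holds with $c=O(\sqrt N)$ for all $T$ simultaneously.*

*(b) If the losses lie in $[0,1]$ and all $\sigma_i=1$, then $R_{i,T}\le274\sqrt{T_i\ln N}$, where $T_i$ is the number of steps $t\le T$ at which $i$ is active.*

The bounds of Gaillard et al. (2014) and Luo and Schapire (2015) give part (b) with an additional dependence on $\ln\ln T$.

### 3.2 Time intervals

Now let all $N$ experts be always active, and let $T$ be known. We use the usual representation of intervals by specialists (Freund et al. 1997; Adamskiy et al. 2016). For $\tau\le T$, the specialist $(i,\tau)$ is active from step $\tau$ on and has the losses of expert $i$. Fix an integer $L\ge1$ and run LocalHedge-2 on these $NT$ specialists with
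$$
\sigma_{(i,\tau)}=\max\{s_t:\ \tau-L\le t<\tau\},
$$
where $s_t=0$ for $t\le0$.

**Corollary 2.** *For every expert $i$ and every interval $I\subseteq[1,T]$, with $n=L+|I|/L$,*
$$
R_{i,I}\le70\sqrt{Q_I\ln(NT)}+204\,S_I\ln(NT)+2\min\{\sqrt{nQ_I},\ nS_I\}.\tag{6}
$$

For $L=\lceil\sqrt T\rceil$ this gives $R_{i,I}=O(T^{1/4}+\ln N)\sqrt{Q_I}$. For fixed $N$, the factor $T^{1/4}$ can also be obtained by restarting AdaHedge every $\sqrt T$ steps. However, restarts give regret of order $T^{3/4}$ for bounded losses, whereas (6) gives $O(S_I\sqrt{T\ln T})$.

### 3.3 Convex loss functions

Suppose that the learner chooses points of a compact convex set of Euclidean diameter one. It suffers convex losses and observes a subgradient $\nabla_t$ at its own point. Put $s_t=\|\nabla_t\|$.

Let specialist $\tau$ run projected gradient descent on the linear losses $(\nabla_t\cdot x)$ from step $\tau$ on, with step sizes $(2\sum_{r=\tau}^ts_r^2)^{-1/2}$. Its regret on any interval $J$ starting at $\tau$ is at most $\sqrt{2Q_J}$ (Streeter and McMahan 2010). Aggregate these $T$ specialists on the linear losses as in Section 3.2, and play the weighted mean of their points. By convexity and the proof of Corollary 2, the regret on every interval $I$ against every fixed point is $O(T^{1/4})\sqrt{Q_I}$.

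## 4 Lower bounds

The following theorems hold for every algorithm, even one that knows $T$ and knows that the losses lie in $[0,1]$. For a randomized algorithm they refer to the expected regret on a data sequence fixed in advance.

**Theorem 3.** *Let $N\ge2$ and $T\ge1$. For confidences in $[0,1]$ put*
$$
n=\max\Big\{1,\Big\lfloor\min\big\{T/8,\ \tfrac12\sqrt{T\log_2N}\big\}\Big\rfloor\Big\}.
$$
*For confidences in $\{0,1\}$ put $n=\min\{N-1,\lfloor\sqrt T\rfloor\}$. In either case, for every algorithm there are a data sequence and an expert $i$ with $Z_{i,T}>0$ such that*
$$
R_{i,T}\ge\frac n4Z_{i,T}\qquad\text{and}\qquad Q_{i,T}\le2nZ_{i,T}^2.
$$
*In particular, $R_{i,T}\ge\frac16\sqrt{nQ_{i,T}}$.*

Thus any bound of the form $a\sqrt{Q_{i,T}}+bZ_{i,T}$ must have $a\sqrt{2n}+b\ge n/4$. This accounts for both branches of the minimum in (4) and in Corollary 1(a).

**Theorem 4.** *Let $N\ge2$ and $1\le L\le T$. For every algorithm there are losses in $[0,1]$, an expert $i$ and an interval $I$ such that one of the following holds:*

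1. *$|I|=L$, all ranges in $I$ equal $1/(2L)$, and $R_{i,I}\ge1/4$;*
2. *$S_I=1$, $Q_I\le2k$ and $R_{i,I}\ge k/4$ for some integer $k\ge\lfloor T/L\rfloor$.*

Theorem 4 has two consequences. First, take $L=\lfloor\sqrt T\rfloor$, and suppose that an algorithm guarantees $R_{i,I}\le c\sqrt{Q_I}+1/8$. Case 1 gives $c\ge\sqrt L/4$, and case 2 gives $c\ge\sqrt L/12$. So the additive term in the known strongly adaptive bounds cannot be reduced even to one eighth of the global range.

Second, suppose that $R_{i,I}\le f(|I|)S_I$ always holds, where $f$ is nondecreasing and $f(L)<L/2$. Then case 1 is impossible. Applying the theorem to the first $m$ steps gives $f(m)\ge\lfloor m/L\rfloor/4$ for $L\le m\le T$. Hence the trade-off $L+|I|/L$ in (6) is necessary, and no sublinear $f$ works for all horizons.

Let $c_{\rm conf}$ and $c_{\rm sleep}$ be the infima of the factors achievable in (1) for confidences in $[0,1]$ and in $\{0,1\}$, respectively. Let $c_{\rm int}$ be the corresponding infimum for the bound $R_{i,I}\le c\sqrt{Q_I}$. Comparing Example 1 and Corollaries 1 and 2 with Theorems 3 and 4 gives the prices.

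**Corollary 3.** *With absolute implied constants,*
$$
\begin{aligned}
c_{\rm conf}&=\Theta\big(\min\{\sqrt T,(T\ln N)^{1/4}\}\big)&&\text{for all }N\ge2,\ T\ge1,\\
c_{\rm sleep}&=\Theta(\sqrt N)&&\text{for }T\ge N^2,\\
c_{\rm int}&=\Theta(T^{1/4})&&\text{for }\ln N\le T^{1/4}.
\end{aligned}
$$

The price in Section 3.3 is also $\Theta(T^{1/4})$, because linear losses directed along a diameter reproduce the game with two experts.

## 5 Conclusion

We have determined how much it costs to make confidence regret and interval regret independent of the losses outside the steps on which they are measured. The cost is polynomial in the horizon for smooth confidence levels and for intervals. For sleeping experts it is polynomial in the number of experts and bounded in the horizon. Both algorithms use the fixed point for virtual losses, with stakes chosen by the learner.

Two ranges of parameters are not settled exactly. For sleeping experts with $N>\sqrt T$, we only locate the price between the orders $T^{1/4}$ and $(T\ln N)^{1/4}$. For intervals, Corollary 3 does not cover $\ln N>T^{1/4}$. We also note that the lower bound for smooth confidences uses very small positive confidence levels, and that the numerical constants have not been optimized.

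## Appendix A. Main lemma

We start with the standard property of the update.

**Lemma 1.** *Let $h$ be given by (2), and let $|x_j|\le1/2$ for all $j$. Then the update (3) does not increase $\sum_jw_j$.*

*Proof.* By (2), $\sum_jw_jx_j=0$. Now use $e^{x-x^2}\le1+x$, which holds for $x\ge-1/2$ (Cesa-Bianchi et al. 2007, Lemma 1). ∎

Consider LocalHedge-1. Call a step *regular* for $i$ if $i$ is admitted and the step is not void. Call it *exceptional* for $i$ if it is not regular and $z_{i,t}>0$. The remaining steps contribute nothing to $R_{i,T}$.

**Lemma 2.** *Let $T\ge M$ and $K=\sqrt{MT}$. If expert $i$ is overrun at most $M$ times in an interval $J\subseteq[1,T]$, then $J$ contains at most $9K$ steps that are exceptional for $i$.*

*Proof.* Every priority is at least one. It increases only when it is at most $4N$, and then by a factor at most two. Hence at all times
$$
0\le\log_2u_i\le\log_2(8N)\le M.\tag{7}
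$$

We first count the void steps. The sum $U=\sum_ju_j$ starts at $N$ and never falls below $N$. Only held-back experts gain priority, so at step $t$ the sum grows by at most $4N(2^{\gamma_t}-1)\le4N\gamma_t$.

At a void step the first admitted expert in the list is overrun, and so are all the held-back experts. Hence no priority grows. By the admission rule, the priorities of these overrun experts sum to more than $4N$. Each of them falls by $(u_j-1)/2$, so $U$ falls by more than $3N/2$. Since $\sum_{t\le T}\gamma_t\le2K$, the number of void steps in $[1,T]$ is at most
$$
\frac{4N\cdot2K}{3N/2}=\frac{16}{3}K.
$$

At an exceptional step that is not void, expert $i$ is held back and $s_t>0$. It is overrun at no more than $M\le K$ such steps of $J$. Let $m$ be the number of the other such steps. Each of them raises $\log_2u_i$ by $\gamma_t\ge M/K$, while each overrun lowers $\log_2u_i$ by at most one. By (7), $mM/K-M\le M$, so $m\le2K$.

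The total is at most $(16/3+1+2)K\le9K$. ∎

## Appendix B. Technical bounds

### Proof of Theorem 1

Fix $i$, and write $Q=Q_{i,T}$ and $Z=Z_{i,T}$. We may assume $Z>0$. If $T<M$, then $T\le K$, and (4) follows from $R_{i,T}\le\sum_tz_{i,t}\le\min\{\sqrt{TQ},TZ\}$. So let $T\ge M$.

Divide $[1,T]$ into *epochs* $E_0,\dots,E_k$, the maximal intervals on which $D_{i,t}$ is constant. Let its values be $0=D_0<D_1<\dots<D_k$. The positive values are distinct powers of two below $2\sqrt Q$, so
$$
\sum_eD_e\le4\sqrt Q.\tag{8}
$$
Put $q_e=\sum_{t\in E_e}z_{i,t}^2$. Then $q_e\le D_{e+1}^2$ for $e<k$, and $q_k\le Q$. Therefore
$$
\sum_e\sqrt{q_e}\le5\sqrt Q.\tag{9}
$$

*Regular steps.* At a step that is not void, every admitted expert $j$ has $|x_j|\le s_t/(2\theta_{j,t})\le1/2$, so Lemma 1 applies. Weights are set to one at most $NT$ times in total. Hence $w_i\le NT$ throughout.

The epoch $E_0$ has no regular steps. In an epoch $E_e$ with $e\ge1$, the weight $w_i$ starts at one and changes only at regular steps. At these steps
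$$
x_i=\eta\,p_{i,t}(h_t-l_{i,t}),\qquad\text{where }\eta=\frac{\sqrt M}{2D_e}.
$$
At the last regular step $t$ of the epoch we have $Q_{i,t-1}\le D_e^2$ and $z_{i,t}^2\le D_e^2/M$. So the sum of $z_{i,t}^2$ over the regular steps of the epoch is at most $2D_e^2$. Since $\ln w_i\le\ln(NT)$, these steps contribute at most
$$
\frac{\ln(NT)}\eta+2\eta D_e^2=\Big(\frac{2\ln(NT)}{\sqrt M}+\sqrt M\Big)D_e
$$
to the regret. Summing by (8) gives the first term of (4).

*Exceptional steps.* An overrun of $i$ in $E_e$ means that $z_{i,t}^2>D_e^2/M$. After $M$ overruns the local sum of squares exceeds $D_e^2$, and the epoch is over. So Lemma 2 applies to each epoch. By the Cauchy–Schwarz inequality and (9), the exceptional steps contribute at most
$$
\sum_e\sqrt{9Kq_e}\le15\sqrt{KQ}.
$$
The same argument, with the epochs cut at any time $\tau\le T$, bounds the contribution of the exceptional steps in $[1,\tau]$ by $15\sqrt{KQ_{i,\tau}}$.

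For the second branch of the minimum, let $\tau\le T$ be the last step with $Q_{i,\tau-1}<MZ^2$. Then $Q_{i,\tau}\le(M+1)Z^2\le2KZ^2$, so the exceptional steps up to $\tau$ contribute at most $22KZ$. For $t>\tau$ we have $D_{i,t}\ge\sqrt M\,Z$, so $i$ is never overrun. By Lemma 2, the exceptional steps after $\tau$ contribute at most $9KZ$. The sum is at most $31KZ$. ∎

### Proof of Theorem 2

Fix $i$ and put
$$
B=\max\{\sigma_i,Z_{i,T}\},\qquad G=\sigma_i^2+Q_{i,T},\qquad\Lambda=4\ln N.
$$
Then $1\le\sqrt\Lambda\le N$. We may assume $G>0$.

The void steps are covered by the last term of (5). A step with $b_t=0$ that is not void has $s_t=0$. It remains to consider the non-void steps that have a level. Let $R^k$ and $Q^k$ be the contributions of the non-void steps of level $k$ to $R_{i,T}$ and $Q_{i,T}$.

*The size of a level.* Charge each non-void step of level $k$ to an active expert $j$ attaining the minimum $g_t$. Just before the last step charged to $j$, we have $\sigma_j^2+Q_{j,t-1}<N^{2k+2}$. That step adds $s_t^2\le4b_t^2<4N^{2k+2}$. Summing over $j$ gives
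$$
Q^k\le5N^{2k+3}.\tag{10}
$$

*The regret at a level.* We have $|\mathcal D_k|\le3\log_2N+4\le N^3$, so the initial total weight of level $k$ is at most $e^\Lambda$. At a non-void step, a pair with positive stake has $|x|\le2b_t/D\le1/2$. By Lemma 1, the total weight never increases.

Whenever $i$ is active at level $k$, we have $b_t\le\min\{B,N^{k+1}\}$. So a pair $(i,D)$ with $D\ge4\min\{B,N^{k+1}\}$ has stake $1/D$ at all these steps. Its weight is at most $e^\Lambda$, which gives
$$
R^k\le\Lambda D+Q^k/D.
$$
Put
$$
D^*=\max\Big\{N^{k-1},\ 4\min\{B,N^{k+1}\},\ \sqrt{Q^k/\Lambda}\Big\}.
$$
By (10), $D^*\le4N^{k+2}$, so $\mathcal D_k$ contains a point of $[D^*,2D^*]$. For this point we obtain
$$
R^k\le3\sqrt{\Lambda Q^k}+2\Lambda N^{k-1}+8\Lambda\min\{B,N^{k+1}\}.\tag{11}
$$

*Summation over levels.* Define $\kappa$ by $N^\kappa\le\sqrt G<N^{\kappa+1}$. Expert $i$ is active only at levels $k\le\kappa$. We treat the two highest levels separately and sum geometric series over the others, using (10):
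$$
\sum_{k\le\kappa}\sqrt{Q^k}\le\sqrt{2G}+2\sqrt5\,N^{\kappa-1/2}\le5\sqrt G,
$$
$$
\sum_{k\le\kappa}N^{k-1}\le\frac{2\sqrt G}N,\qquad\sum_{k\le\kappa}\min\{B,N^{k+1}\}\le2B+\frac{2\sqrt G}N.
$$
Substitute these bounds into (11). Since $\Lambda/N\le\sqrt\Lambda\le\Lambda$ and $\sqrt G\le\sqrt{Q_{i,T}}+B$, we get
$$
\sum_kR^k\le35\sqrt{\Lambda G}+16\Lambda B\le35\sqrt{\Lambda Q_{i,T}}+51\Lambda B.
$$
This is (5). ∎

### Proof of Corollary 1

(a) Consider the void steps at which $i$ is active. Charge each of them to an active expert $j$ attaining $b_t$, so that $s_t>2Z_{j,t-1}$. Among the steps charged to one $j$, each range is more than twice the preceding one. Their sum is therefore at most twice the last of them. The last steps for different $j$ are distinct. So the total is at most twice a sum of at most $N$ terms $z_{i,t}$ with distinct $t$, and the stated bound follows. Since $Z_{i,T}\le\sqrt{Q_{i,T}}$, inequality (5) gives $c=O(\sqrt N)$.

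(b) Here $s_t\le1\le b_t$, so no step is void, and (5) gives $R_{i,T}\le70\sqrt{T_i\ln N}+204\ln N$. This proves the claim if $T_i\ge\ln N$. Otherwise $R_{i,T}\le T_i\le\sqrt{T_i\ln N}$. ∎

### Proof of Corollary 2

The minimum defining $b_t$ is attained by the specialists that start at step $t$. Hence $b_t=\max\{s_r:\ t-L\le r<t\}$.

Let $I=[a,e]$. On its first $\min\{L,|I|\}$ steps, bound the regret by the sum of the ranges. If $|I|>L$, apply Theorem 2 at time $e$ to the specialist $(i,a+L)$. Its initial scale and its maximum range are at most $S_I$, and its sum of squares is at most $Q_I$. This gives the first two terms of (6).

To bound the void steps, cut $[a+L,e]$ into at most $|I|/L$ blocks of length at most $L$. The range of a void step is more than twice every earlier range in its block. So the void ranges in a block sum to at most twice the largest range of the block. Together with the initial steps, the total is at most twice the sum of the ranges of at most $n$ distinct steps of $I$. This gives the last term of (6). ∎

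## Appendix C. Strategies of the adversary

The learner observes all the losses, so the expected prediction of a randomized algorithm is a function of the data received so far. It is therefore enough to consider deterministic algorithms.

As in the bandit lower bound of Daniely et al. (2015), guarantees on short stretches of time will force moves that are costly in the long run. Here the information hidden from the learner is the scale of the next step.

Call expert 1 *old* and the other experts *young*. All young experts have equal losses. Let $a_t$ be the learner's total weight on them. Given $\varepsilon>0$, the adversary plays as follows.

- If $a_t<1/2$, the step is *quiet*. The old expert loses $\varepsilon$ and the young experts lose $0$. Then $h_t-l_{i,t}>\varepsilon/2$ for young $i$, and $h_t-l_{1,t}\ge-\varepsilon/2$.
- If $a_t\ge1/2$, the step is a *spike*. The old expert loses $0$ and the young experts lose $1$. Then $h_t-l_{1,t}\ge1/2$.

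### Proof of Theorem 4

Play $T$ steps with $\varepsilon=1/(2L)$. If there are $L$ consecutive quiet steps, they give case 1 for a young expert.

Otherwise the number $k$ of spikes is at least $\lfloor T/L\rfloor$. Let $I$ run from step 1 to the last spike. It contains fewer than $kL$ quiet steps. Hence $R_{1,I}\ge k/2-kL\varepsilon/2=k/4$ and $Q_I\le k+kL\varepsilon^2\le2k$. This is case 2. ∎

### Proof of Theorem 3

Put $\varepsilon=1/(4T)$. The old expert always has confidence one. The play is divided into *phases*, described below. It *stops* as soon as one of two events occurs:

- there have been $n$ spikes in total;
- some young expert has been active at $n$ quiet steps of the current phase and at no spike of this phase.

After the play stops, all losses are zero. If $n=1$, it stops after the first step.

*Sleeping experts.* In phase $j$ the only active young expert is $j+1$, and the phase ends with its first spike. Since $n\le N-1$, there are enough experts. A play that has not stopped contains at most $n-1$ spikes and at most $n$ phases, each with at most $n-1$ quiet steps. Its length is less than $n^2\le T$. So the play stops by step $T$.

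*Arbitrary confidences.* Put $d=\lceil\log_2N\rceil$, so that $2^{d-1}\le N-1$. In phase $j$, every active young expert has confidence $\pi_j=\varepsilon^{2(T-j)}$.

A phase consists of $d$ *stages*, each ending with its first spike. The phase starts with a set $Y$ of $2^{d-1}$ young experts. In a stage with $|Y|>1$, split $Y$ into two halves and activate them alternately, one half per step. At the spike, delete the active half from $Y$. In the last stage $|Y|=1$, and this expert is active at every step.

We show that the play stops by step $T$. Suppose it does not, so that $n\ge2$. Then there are at most $n-1$ spikes, at most $n$ stages, and at most $n/d+1$ phases.

In a stage with $q$ quiet steps, every member of $Y$ is active at no fewer than $(q-1)/2$ of them. Consider a phase in which $r$ stages have begun, and take a member of $Y$ at the start of the $r$-th stage. It belonged to $Y$ in all these stages and was inactive at the earlier spikes of the phase. As the play has not stopped, it was active at no more than $n-1$ quiet steps of the phase. So the phase has at most $2(n-1)+r$ quiet steps. Summing over the phases and adding the spikes, we obtain
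$$
T\le2(n-1)\Big(\frac nd+1\Big)+n+(n-1)<\frac{2n^2}d+4n\le T,
$$
a contradiction.

*The regret.* In both constructions, let $i$ be the expert responsible for stopping. If the play stopped because of $n$ spikes, take $i=1$ and $v=1$. Otherwise take the young expert, and let $v$ be $\varepsilon$ times its confidence in the last phase.

There are $n$ steps with $z_{i,t}=v$, and each of them contributes at least $v/2$ to $R_{i,T}$. At every other step $z_{i,t}\le\varepsilon v$. This is clear for the old expert. In the first construction, a young expert is active in only one phase. In the second, if the last phase is $j$, then all earlier phases have $z_{i,t}\le\pi_{j-1}=\varepsilon^2\pi_j=\varepsilon v$.

Consequently $Z_{i,T}=v$, and
$$
R_{i,T}\ge\frac{nv}2-T\varepsilon v\ge\frac{nv}4,\qquad Q_{i,T}\le nv^2+T\varepsilon^2v^2\le2nv^2.
$$
∎

## References

- Adamskiy, D., Koolen, W. M., Chernov, A., Vovk, V. (2016). A closer look at adaptive regret. *JMLR* 17.
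- Aggarwal, V. (2026). Parameter-free interval-dynamic regret under heavy-tailed noise. arXiv:2610.02258.
- Blum, A., Lykouris, T. (2020). Advancing subgroup fairness via sleeping experts. *ITCS*.
- Blum, A., Mansour, Y. (2007). From external to internal regret. *JMLR* 8.
- Cesa-Bianchi, N., Mansour, Y., Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Chernov, A., Vovk, V. (2009). Prediction with expert evaluators' advice. *ALT*.
- Cutkosky, A. (2019). Artificial constraints and hints for unbounded online learning. *COLT*.
- Cutkosky, A. (2020). Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*.
- Daniely, A., Gonen, A., Shalev-Shwartz, S. (2015). Strongly adaptive online learning. *ICML*.
- de Rooij, S., van Erven, T., Grünwald, P., Koolen, W. M. (2014). Follow the leader if you can, hedge if you must. *JMLR* 15.
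- Freund, Y., Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS* 55.
- Freund, Y., Schapire, R. E., Singer, Y., Warmuth, M. K. (1997). Using and combining predictors that specialize. *STOC*.
- Gaillard, P., Stoltz, G., van Erven, T. (2014). A second-order bound with excess losses. *COLT*.
- Hazan, E., Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.
- Koolen, W. M., van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. *COLT*.
- Luo, H., Schapire, R. E. (2015). Achieving all with no parameters: AdaNormalHedge. *COLT*.
- Mhammedi, Z., Koolen, W. M., van Erven, T. (2019). Lipschitz adaptivity with multiple learning rates in online learning. *COLT*.
- Streeter, M., McMahan, H. B. (2010). Less regret via online conditioning. arXiv:1002.4862.
- van Erven, T., Sachs, S., Koolen, W. M., Kotłowski, W. (2021). Robust online convex optimization in the presence of outliers. *COLT*.
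- V'yugin, V., Trunov, V. (2018). Online aggregation of unbounded losses using shifting experts with confidence. arXiv:1808.00741.
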